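# Clearing a Network at Minimum Holding Cost Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network that holds more supply than it can move at once must be emptied over time, and supply that waits at a node incurs a holding cost. How hard is it to empty the network at least cost? With zero transit times, one sink, and equal holding costs, the optimum is a universally quickest transshipment, which Fleischer computes with one parametric maximum flow. We show that unequal holding costs make the problem PSPACE-hard when numbers are written in binary. This holds for one commodity, three sources, one sink, constant capacities, zero transit times, no arc costs, and holding costs arbitrarily close to each other. It is PSPACE-hard to decide whether an optimal flow starts out using a given arc. Computing the optimal cost to an accuracy given in binary is PSPACE-complete under Turing reductions. There are also networks with $n$ nodes in which every optimal flow changes its rates $2^{\Omega(n)}$ times.

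These results need many distinct holding costs. If there are only $r$, some optimal flow changes its rates fewer than $n^{4r+2}$ times. For fixed $r$ we find an optimal flow in polynomial time, with any number of sinks.

## 1 Introduction

Dynamic networks with zero transit times model situations in which flow is delayed by limited capacity rather than by distance. A standard example is a communication network with a backlog at its nodes. Segall [19] and Moss and Segall [13] posed the removal of such a backlog as a control problem: choose flow rates over time to minimize the time integral of a weighted sum of the queues. We call the weights *holding costs*, and we call this the *clearing problem*.

The case of one sink and equal holding costs is well understood. Hajek and Ogier [6] solve it with $O(n)$ maximum flow computations. Fleischer [3] reduces the work to a single parametric maximum flow, and her solution changes its rates only when a source runs empty. Both algorithms find a *universally quickest* transshipment, one that minimizes the remaining supply at all times simultaneously. Fleischer shows that such a flow need not exist with two sinks. She also observes that the general algorithms for continuous-time problems with costs are not efficient. In this paper we ask how far efficient exact algorithms can extend beyond the case she solves.

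Our main result is that they cannot extend to arbitrary holding costs unless P = PSPACE. Given a quantified Boolean formula, we build a network with three sources, one sink, and a distinguished arc. If the formula is true, every optimal flow saturates this arc during the first four units of time. If it is false, every optimal flow leaves the arc idle during that time. The optimal cost is also PSPACE-hard to compute to an accuracy given in binary (Theorem 4.7), and polynomial space suffices for that task (Theorem 6.1). The construction has a single commodity and constant data, and it uses no transit times, arc costs, or storage limits. Its numbers have polynomially many bits but are not polynomially bounded.

The same construction gives an unconditional bound: an optimal flow may need exponentially many intervals of constant rates (Theorem 4.8). Fleischer and Sethuraman [4] point out that solutions of polynomial size were not known to exist for fluid networks with holding costs. For solutions listed interval by interval, our bound settles this negatively, already for one commodity.

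On the positive side, we show that $r$ distinct holding costs give rise to at most $n^{4r+2}$ intervals, and that the problem is solvable in polynomial time for fixed $r$ (Theorems 5.2 and 5.5). Any number of sinks is allowed. With $r=1$ this minimizes total delay even in networks that have no universally quickest transshipment.

The reduction works in the dual. There every node has a potential, a function of time that may fall no faster than the holding cost of the node. By choosing capacities on widely separated scales, we force the potential of each node to approximate an upper or lower envelope of earlier potentials. A constant number of envelope operations doubles the number of zigzags in a curve, and a constant number more evaluates a quantifier.

The clearing problem is a separated continuous linear program. Anderson, Nash, and Perold [1] prove that such programs have piecewise constant optima, and Pullan [16, 17] develops their structure and duality. The dual we use is his, specialized to networks. Algorithms include adaptive discretization [15, 16], the quadratic programming method of Luo and Bertsimas [11], and the finite simplex method of Weiss [22]. None of these comes with a polynomial bound. Fleischer and Sethuraman [4] find a solution of cost $(1+\varepsilon)\mathrm{OPT}+\delta$ in time polynomial in the input size, $1/\varepsilon$, and $\log(1/\delta)$. By our result, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless P = PSPACE.

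The earlier hardness results that we know of use features absent here. Minimum cost dynamic flow is NP-hard [9] and PP-hard [8], and Disser and Skutella [2] prove NP-hardness results for earliest arrival flows. All three rely on transit times. Papadimitriou and Tsitsiklis [14] treat stochastic queueing networks with many classes. Our use of operators on an exponentially long time line to evaluate quantifiers has a discrete analogue in the work of Markey and Schnoebelen [12] on temporal logic over compressed words.

## 2 Notation

A network has a set $V$ of storage nodes and a set $S^-$ of sinks, with $n=|V|+|S^-|$. Arc $e$ has capacity $u_e>0$. Node $v\in V$ has a supply $b_v\ge0$ and a holding cost $h_v>0$, and is a *source* if $b_v>0$. Sink $z$ accepts at most $d_z>0$ units, and we put $b_z=h_z=0$. No arc leaves a sink. A sink that flow may pass through is modeled by a storage node joined to a new sink by an arc of large capacity. In computational statements all data are rational and written in binary. We write $a^+=\max(a,0)$.

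A *flow* on $[0,T]$ consists of measurable rates $0\le f_e(t)\le u_e$ whose *stocks*
$$q_v(t)=b_v+\int_0^t\Big(\sum_{e\text{ into }v}f_e-\sum_{e\text{ out of }v}f_e\Big)$$
satisfy $q_v(t)\ge0$ for $v\in V$ and $q_z(T)\le d_z$ for $z\in S^-$. Its *cost curve* is $C(t)=\sum_v h_vq_v(t)$, and its cost is $\int_0^TC(t)\,dt$. It has $N$ *phases* if $[0,T]$ splits into $N$ intervals on each of which $f$ is constant almost everywhere.

A *clearing* is a flow, of any finite duration, that ends with no stock in $V$. We assume that one exists, which can be checked with a static maximum flow. OPT is the infimum of the costs of clearings; Theorem 5.2 shows that it is attained. $\mathrm{OPT}_T$ is the least cost of a flow on $[0,T]$ that need not clear the network. Cutting off a clearing at time $T$, or extending it by zero rates, shows that $\mathrm{OPT}_T\le\mathrm{OPT}$.

To *average* a flow over an interval is to replace its rates there by their means. This replaces every stock by its linear interpolant on the interval, so the result is again a flow.

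## 3 Optimality conditions

This section allows real data. We use the following published result.

**Theorem 3.1 (Anderson, Nash, and Perold [1]; see also [17])** *Consider minimizing $\int_0^Tc(t)^{\top}f(t)\,dt$ subject to $\int_0^tGf\le a(t)$, $Hf(t)\le b$, and $f(t)\ge0$, where $a$ and $c$ are affine in $t$. If the feasible region is nonempty and bounded, some optimal solution is piecewise constant with finitely many pieces.*

Integration by parts puts our cost in this form. Hence $\mathrm{OPT}_T$ is attained by a flow with finitely many phases.

A *potential* $\pi$ assigns to each sink a constant $\pi_z\ge0$, and to each $v\in V$ a function $\pi_v\ge0$ on $[0,T]$ such that $\pi_v(T)=0$ and $\pi_v(t)+h_vt$ is nondecreasing. Its value is
$$D(\pi)=\sum_{v\in V}b_v\pi_v(0)-\sum_{z\in S^-}d_z\pi_z-\sum_{(v,w)}u_{vw}\int_0^T(\pi_v-\pi_w)^+dt .$$

**Lemma 3.2** *The maximum of $D$ is attained and equals $\mathrm{OPT}_T$. Every optimal flow on $[0,T]$ and every optimal potential satisfy the following.*

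- (C1) *$\pi_v(t)+h_vt$ is constant on every open interval on which $q_v>0$.*
- (C2) *$\pi_z=0$ if $q_z(T)<d_z$.*
- (C3) *For almost every $t$, $f_{vw}=u_{vw}$ if $\pi_v>\pi_w$, and $f_{vw}=0$ if $\pi_v<\pi_w$.*

**Proof:** Integrating $\int q_v\,d\pi_v$ by parts and summing over $v$ gives
$$
\begin{aligned}
\mathrm{cost}(f)-D(\pi)={}&\sum_{v\in V}\int_0^Tq_v\,d(\pi_v+h_vt)+\sum_z\pi_z\,(d_z-q_z(T))\\
&+\sum_{(v,w)}\int_0^T\big[u_{vw}(\pi_v-\pi_w)^+-f_{vw}(\pi_v-\pi_w)\big]dt .
\end{aligned}\tag{1}
$$
Every term is nonnegative. So it suffices to find one flow and one potential of equal value.

Suppose first that $b_v>0$ for all $v\in V$. The zero flow satisfies all stock constraints strictly. The Lagrange multiplier theorem for convex programs with a strictly feasible point [10, Chapter 8] gives nonnegative measures $\mu_v$ and numbers $\pi_z\ge0$ with
$$\mathrm{OPT}_T=\min_{0\le f\le u}\Big(\mathrm{cost}(f)-\sum_v\int q_v\,d\mu_v-\sum_z\pi_z(d_z-q_z(T))\Big).$$
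Put $\pi_v(t)=h_v(T-t)-\mu_v([t,T])$ for $t<T$, and $\pi_v(T)=0$. Identity (1) needs no sign conditions, and it shows that this minimum is $D(\pi)$. Now replace each $\pi_v$ by $\pi_v^+$, and cap each $\pi_z$ at $T\max_vh_v$. This does not decrease $D$, and it yields a potential bounded by $T\max_vh_v$.

In general, apply this to the supplies $b_v+1/k$ and let $k\to\infty$. Along a subsequence the optimal flows converge weakly in $L^2$, and the potentials converge pointwise by Helly's selection theorem. The limits are a flow and a potential of equal value for the supplies $b$. ∎

## 4 Arbitrary holding costs

We first define circuits that compute with piecewise linear functions, and show that they evaluate quantified formulas. We then show that optimal potentials simulate these circuits.

### 4.1 Envelope circuits

All functions in Sections 4.1 and 4.2 are continuous and piecewise linear on $[-3,3]$. The lines $x+2$ and $x-2$ are the *left wall* and the *right wall*. Write
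$$\langle\varphi\rangle(x)=\max\big(x-2,\ \min(\varphi(x),\,x+2)\big)$$
for $\varphi$ confined between the walls. This operation commutes with pointwise maxima and minima.

An *envelope circuit* has one input, $Z_0=\langle-x\rangle$. This is the zigzag through $(-3,-1)$, $(-1,1)$, $(1,-1)$, and $(3,1)$. Each gate computes the maximum or minimum of two earlier functions, or applies to an earlier function one of the operators
$$P_sg(x)=\max_{x'\le x}\big(g(x')+s(x-x')\big),\qquad -1\le s\le0,$$
$$F_sg(x)=\min_{x'\ge x}\big(g(x')+s(x-x')\big),\qquad -1\le s\le1 .$$
Among functions whose slopes are all at least $s$, $P_sg$ is the least one above $g$, and $F_sg$ is the greatest one below $g$. The functions that a circuit computes are its *signals*. By induction, every signal $g$ has slopes in $[-1,1]$ and satisfies
$$x-2\le g(x)\le\min(x+2,1).\tag{2}$$

One calculation occurs repeatedly. Let $\ell$ be a line of slope $s\in[-1,1)$ that meets the right wall at abscissa $\xi\in[-3,3]$. Then
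$$\varphi\ge\ell\text{ on }[-3,\xi]\ \text{ and }\ \varphi\le x-2\text{ on }[\xi,3]\quad\Longrightarrow\quad F_s\langle\varphi\rangle=\langle\ell\rangle.\tag{3}$$
Indeed, $\langle\ell\rangle$ lies below $\langle\varphi\rangle$, agrees with it on $[\xi,3]$, and has slopes at least $s$. Any function below $\langle\varphi\rangle$ with slopes at least $s$ is at most $\ell(\xi)$ at $\xi$. It is therefore at most $\min(\ell,x+2)=\langle\ell\rangle$ on $[-3,\xi]$.

The circuit will work in many small windows at once. The two *views* of a function $g$ are the functions on $[-3,3]$ given by
$$g^0(x)=36\,g\big(\tfrac x6-\tfrac12\big)-1,\qquad g^1(x)=36\,g\big(\tfrac x6+\tfrac12\big)-3 .$$
They magnify $g$ over $[-1,0]$ and $[0,1]$. For a binary word $\omega$, define $g^{\omega i}=(g^\omega)^i$, where the empty word gives $g$ itself. The interval that $g^\omega$ magnifies is the *window* $\omega$, and its *depth* is the length of $\omega$. The $2^j$ windows of depth $j$ have disjoint interiors and occur in lexicographic order. Slope $s$ in a view of depth $j$ corresponds to slope $6^{-j}s$ in $g$. We say that $g$ *shows* $\varphi$ in window $\omega$ if $g^\omega=\langle\varphi\rangle$.

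A *clock of depth $j$* is a signal $Z_j$ that shows $-x$ in every window of depth $j$, and has slopes at least $6^{-j}$ outside these windows. The input is a clock of depth 0. Given $Z_j$, a signal has *level $j$* if it agrees with $Z_j$ outside the interiors of the windows of depth $j$, and its views of depth $j$ lie between the walls. These views take the values $\pm1$ at $\pm3$. Maxima and minima of signals of level $j$ have level $j$.

**Lemma 4.1** *Let $g$ have level $j$, and let $Q_s$ be one of the operators $P_s$ or $F_s$. Suppose that $Q_s(g^\omega)$ takes the values $\pm1$ at $\pm3$ for every $\omega$ of depth $j$. Then $Q_{6^{-j}s}\,g$ has level $j$, and its views of depth $j$ are the functions $Q_s(g^\omega)$.*

**Proof:** Replace each view $g^\omega$ by $Q_s(g^\omega)$, and leave $g$ unchanged elsewhere. The result is continuous, has slopes at least $6^{-j}s$, and lies on the required side of $g$. No other function with these properties is closer to $g$ at any point, since its restriction to a window competes with $Q_s(g^\omega)$. So the result is $Q_{6^{-j}s}\,g$. The walls have slope $1\ge s$, so the new views lie between them. ∎

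We may therefore describe gates by their effect on a single view.

**Lemma 4.2** *Let $\ell$ be a line with $|\ell|\le1$ on $[-3,3]$. From $Z_j$, two gates compute a signal of level $j$ that shows $\ell$ in every window of depth $j$.*

**Proof:** The line $\ell$ has slope $s'\in[-\frac13,\frac13]$ and meets the right wall at some abscissa $\xi\in[1,3]$. Let $m$ be the line through $(-1,1)$ and $(\xi,\xi-2)$. Its slope $s$ lies in $[-1,0]$, and $P_s\langle-x\rangle=\langle m\rangle$. Since $m(-1)\ge\ell(-1)$, we have $m\ge\ell$ to the left of $\xi$. By (3), $F_{s'}\langle m\rangle=\langle\ell\rangle$. Both steps keep the values at $\pm3$, so Lemma 4.1 applies. ∎

The next lemma doubles the clock. It uses the five lines
$$\alpha_0=\frac{6x+6}{36},\quad\alpha_1=\frac{6x+2}{36},\quad\alpha_2=\frac{6x-2}{36},\qquad\beta_0=\frac{-6x-2}{36},\quad\beta_1=\frac{-6x+6}{36}.$$
All five satisfy the hypothesis of Lemma 4.2. In view $i\in\{0,1\}$, the lines $\alpha_i$, $\beta_i$, and $\alpha_{i+1}$ become $x+2$, $-x$, and $x-2$.

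**Lemma 4.3** *From $Z_j$, a constant number of gates compute a clock $Z_{j+1}$ such that every signal of level $j+1$ also has level $j$.*

**Proof:** Use Lemma 4.2 to obtain a signal $Z_{j+1}$ of level $j$ that shows
$$\varphi=\max\big(\min(\alpha_0,\beta_0),\ \min(\alpha_1,\beta_1),\ \alpha_2\big)$$
in every window of depth $j$. The function $\varphi$ follows $\alpha_0,\beta_0,\alpha_1,\beta_1,\alpha_2$ in turn, with corners at $-\frac23,-\frac13,\frac13,\frac23$. On $[-1,1]$ we have $\langle\varphi\rangle=\varphi$, and both of its views equal $\langle-x\rangle$. Outside $[-1,1]$, the slopes of $\langle\varphi\rangle$ are $1$ and $\frac16$. So $Z_{j+1}$ is a clock.

Let $g$ have level $j+1$. It agrees with $Z_{j+1}$, and hence with $Z_j$, outside the interiors of the windows of depth $j$. A view of $g$ of depth $j$ equals $\langle\varphi\rangle$ outside $[-1,1]$. On $[-1,1]$ it lies between $\alpha_2$ and $\alpha_0$, and hence between the walls. ∎

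### 4.2 Evaluating a quantified formula

A *table of depth $j$* is a signal of level $j$ that shows a constant $c_\omega\in[-1,1]$ in each window $\omega$ of depth $j$. These constants are its *entries*. Every table is a nondecreasing function. Maximum and minimum gates act on tables entry by entry. The next lemma moves information from small windows to larger ones.

**Lemma 4.4** *Let $\kappa_0=\frac1{39}$ and $\kappa_1=\frac1{57}$, and let $i\in\{0,1\}$. From $Z_j$ and a table $g$ of depth $j+1$, a constant number of gates compute the table of depth $j$ whose entry in window $\omega$ is $\kappa_i\,c_{\omega i}$.*

**Proof:** The signal $g$ has level $j$, and Lemma 4.2 provides a signal of level $j$ that shows $\beta_i$. Fix $\omega$ of depth $j$ and put $c=c_{\omega i}$. Since $g^{\omega i}(-c)=c$, the nondecreasing function $g^\omega$ meets the decreasing line $\beta_i$ at the point
$$(x_c,y_c)=\Big(i-\frac12-\frac c6,\ \frac{2i+1+c}{36}\Big).$$
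Put $s_0=-\frac1{90}$ and $s_1=-\frac1{18}$. Both lie in $(-\frac16,0)$. Let $m$ be the line of slope $s_i$ through $(x_c,y_c)$. Then $m(2)=c(1+6s_i)/36$, so $m$ meets the right wall at height
$$\frac{c\,(1+6s_i)}{36\,(1-s_i)}=\kappa_i\,c .$$
Apply the following four gates, none of which depends on $c$.

1. Take the minimum with $\langle\beta_i\rangle$. The result is $g^\omega$ to the left of $x_c$, and $\max(\beta_i,x-2)$ to the right.
2. Apply $P_{s_i}$. The result is $g^\omega$ to the left of $x_c$, and $\max(m,x-2)$ to the right.
3. Take the maximum with $\langle\beta_i\rangle$. The result is $\langle\max(\beta_i,m)\rangle$.
4. Apply $F_0$. Since $\max(\beta_i,m)$ is decreasing, (3) shows that the result is $\langle\kappa_ic\rangle$.

The values at $\pm3$ never change, so Lemma 4.1 applies. ∎

**Lemma 4.5** *Let $\Phi$ be a closed prenex quantified Boolean formula with $k$ variables. One can construct in polynomial time an envelope circuit with two signals $G$ and $G'$ such that:*

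- *if $\Phi$ is true, then $G-G'\ge\frac12\,57^{-k}$ on $[-3,1]$;*
- *if $\Phi$ is false, then $G-G'\le-\frac12\,57^{-k}$ on $[-3,1]$, and $G\le G'$ everywhere.*

**Proof:** Number the variables from the outermost quantifier inward. We may assume that the quantifier-free part is built from literals by conjunction and disjunction. Identify the windows of depth $k$ with truth assignments. Build $Z_1,\dots,Z_k$. By Lemma 4.2, also build the tables $H^+$ and $H^-$ of depth $k$ whose entries are all $1$ and all $-1$.

To represent variable $j$ and its negation, take the signals of level $j-1$ that show $\alpha_1$ and the constant $\frac1{18}$. Their views in a window of depth $j$ depend only on its last letter:

| signal | last letter 0 | last letter 1 |
|---|---|---|
| shows $\alpha_1$ (variable $j$) | $x-2$ | $x+2$ |
| shows $\frac1{18}$ (its negation) | $1$ | $-1$ |

The signals $H^\pm$ have level $j$ and are nondecreasing. So their views of depth $j$ lie between the walls, and also between $-1$ and $1$. Hence the signal $X$ of a literal is at least $H^+$ in the windows of depth $k$ where the literal is true, and at most $H^-$ in the others. Outside these windows, $H^+=H^-=Z_k$. Thus $\max(H^-,\min(X,H^+))$ is a table of depth $k$, with entry $1$ where the literal is true and $-1$ where it is false. Maximum and minimum gates now give the corresponding table for the quantifier-free part.

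For $j=k-1,\dots,0$, apply Lemma 4.4 to the current table with $i=0$ and with $i=1$. Take the maximum of the two results if variable $j+1$ is existential, and the minimum if it is universal. By induction, the new entry in window $\omega$ has absolute value at least $57^{-(k-j)}$. It is positive exactly when the formula with its first $j$ variables fixed to $\omega$ is true.

We end with a signal $\langle c\rangle$, where $57^{-k}\le|c|\le1$, and $c>0$ exactly when $\Phi$ is true. Put $G=F_{1/2}\langle c\rangle$ and $G'=F_{1/2}\langle0\rangle$. By (3),
$$G=\max\Big(x-2,\ \frac{x-2+c}2\Big),\qquad G'=\max\Big(x-2,\ \frac{x-2}2\Big).$$
The claims follow. Every gate slope is $6^{-j}$ times one of finitely many fixed rationals, with $j\le k$. ∎

### 4.3 From circuits to networks

Fix an envelope circuit and a rational $\rho\in(0,1]$, and let $T=12$. We first tilt the signals so that they decrease. For a signal $g$, put
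$$\hat g(t)=6-t+\rho\big(g(t-3)-(t-5)\big)\quad(0\le t\le6),\qquad\hat g(t)=0\quad(6\le t\le12).$$
By (2), this function is continuous and nonnegative. Slope $s$ becomes slope $-h$, where $h=1+\rho(1-s)\in[1,1+2\rho]$.

Number the storage nodes $1,\dots,n-1$. Each gets a *target* $g_v$ and a holding cost $h_v$. The first three have
$$g_1=(6+4\rho-t)^+,\qquad g_2=\big(6+8\rho-(1+2\rho)t\big)^+,\qquad g_3=(6-t)^+,$$
with $h_1=h_3=1$ and $h_2=1+2\rho$. Next come $g_4=\min(g_1,g_2)$ and $g_5=\max(g_3,g_4)=\hat Z_0$. The remaining targets are the tilted outputs of the gates, in order. A gate $P_s$ or $F_s$ gets holding cost $1+\rho(1-s)$. A maximum or minimum gets holding cost $1+2\rho$.

Every node $v\ge4$ now has two predecessors $a,a'<v$, possibly equal, and is of one of two kinds.

- At an *upper* node, $g_v$ is the least function above $\max(g_a,g_{a'})$ with slopes at least $-h_v$.
- At a *lower* node, $g_v$ is the greatest function below $\min(g_a,g_{a'})$ with slopes at least $-h_v$.

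These descriptions hold on all of $[0,12]$, since the zero function on $[6,12]$ satisfies every slope bound. All targets have slopes in $[-3,0]$ and satisfy $0\le g_v\le g_1\le10$.

Let $\gamma\le1$ be the reciprocal of a positive integer. Put $K=72/\gamma$, $M=6K^2$, and $c_v=M^{n-v}$. There is one sink $z$. Each storage node brings its *own* arcs and its supply:

| node $v$ | own arcs | supply |
|---|---|---|
| $1,2,3$ | $(v,z)$ of capacity $c_v$ | $c_v\,g_v(0)/h_v$ |
| upper | $(a,v)$, $(a',v)$ of capacity $Kc_v$; $(v,z)$ of capacity $c_v$ | $0$ |
| lower | $(v,a)$, $(v,a')$ of capacity $Kc_v$; $(1,v)$ of capacity $c_v$ | $0$ |

We also allow one further arc of capacity 1 between two storage nodes, called the *probe*. With one sink, every demand that is at least the total supply gives the same flows. We take it strictly larger, so that $\pi_z=0$ in every optimal potential by (C2).

The large arcs at an upper node push its potential above those of its predecessors, and the small arc pulls it down as far as the slope bound allows. A lower node works in the opposite direction.

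**Lemma 4.6** *With or without a probe, every optimal potential for $T=12$ satisfies $|\pi_v-g_v|\le v\gamma$ almost everywhere, for all $v$. Moreover $\mathrm{OPT}=\mathrm{OPT}_{12}$, an optimal clearing exists, and every optimal clearing is an optimal flow on $[0,12]$.*

**Proof:** The arcs at $v$ other than its own belong to later nodes or are the probe. Their total capacity is at most $3K(c_{v+1}+\dots+c_n)\le c_v/K$. So changing $\pi_v$ by a function $\Delta$ changes their contribution to $D$ by at most $(c_v/K)\int|\Delta|$. We use induction on $v$, each time changing only $\pi_v$. Pointwise maxima and minima preserve the slope bound, so all replacements below are potentials.

*Sources.* Let $p=\pi_v(0)$ and $p^*=g_v(0)$. We have $(p-h_vt)^+\le\pi_v$. Lowering $\pi_v$ to this function gains $c_v$ per unit of area on the arc $(v,z)$, and loses at most $c_v/K$ elsewhere. So the two functions agree almost everywhere. The supply and the own arc of $v$ then contribute
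$$\frac{c_v\,pp^*}{h_v}-\frac{c_v\,p^2}{2h_v}$$
to $D$. Replacing $\pi_v$ by $g_v$ gains $c_v(p-p^*)^2/(2h_v)$ here, and loses at most $12c_v|p-p^*|/K$ elsewhere. Since $h_v\le3$, optimality gives $|p-p^*|\le72/K=\gamma$.

*Upper nodes.* Let $\delta=(v-1)\gamma$ and $g=\max(g_a,g_{a'})$. Replace $\pi_v$ by $\min(\pi_v,g_v+\delta)$. Almost everywhere that this changes $\pi_v$, the new value is at least $\pi_a$ and $\pi_{a'}$. So the large arcs lose nothing. The arc to the sink gains $c_v$ per unit of area, which exceeds any other loss. Hence $\pi_v\le g_v+\delta$ almost everywhere.

For the other direction, put
$$\Delta=(g_v-\delta-\gamma-\pi_v)^+,\qquad B=\{t: g_v(t)\le g(t)+\gamma\}.$$
We claim that
$$\int_B\Delta\ \ge\ \frac\gamma{36}\int_0^{12}\Delta.\tag{4}$$
The set where $g_v=g$ lies in $B$ and contains time 0. Consider a maximal interval on which $g_v>g$. There $g_v$ has slope $-h_v$, so $\Delta$ is nonincreasing. At the left end of the interval $g_v=g$, and both functions have slopes in $[-3,0]$. So all points of the interval within $\gamma/3$ of its left end lie in $B$. The interval has length at most 12, and (4) follows.

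Now raise $\pi_v$ by $\Delta$. At almost every point of $B$ with $\Delta>0$, the new value is at most $g-\delta\le\max(\pi_a,\pi_{a'})$. The large arcs lose nowhere, and they gain at least $Kc_v\int_B\Delta\ge2c_v\int\Delta$. All other arcs lose at most $(1+1/K)c_v\int\Delta$. Hence $\Delta=0$ almost everywhere.

*Lower nodes.* Let $\delta=(v-1)\gamma$ and $g=\min(g_a,g_{a'})$. Replace $\pi_v$ by $\max(\pi_v,g_v-\delta)$. Almost everywhere that this changes $\pi_v$, the new value is at most $\pi_a$, $\pi_{a'}$, and $\pi_1$. So the large arcs lose nothing, and the arc $(1,v)$ gains $c_v$ per unit of area. Hence $\pi_v\ge g_v-\delta$ almost everywhere.

Next put $\Delta=(\pi_v-g_v-\delta-\gamma)^+$ and $B=\{t:g_v(t)\ge g(t)-\gamma\}$. On a maximal interval where $g_v<g$, the function $\Delta$ is nondecreasing, and $g_v=g$ at the right end. All points of the interval within $\gamma/3$ of that end lie in $B$, so (4) holds again. Lower $\pi_v$ by $\Delta$. At almost every point of $B$ with $\Delta>0$, the new value is at least $\min(\pi_a,\pi_{a'})$. The same comparison of gains and losses gives $\Delta=0$ almost everywhere.

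*The horizon.* Replace every $\pi_v$ by $\min(\pi_v,(11-t)^+)$. This is a potential because all $h_v\ge1$. The values at the sources at time 0 do not change, and no term $(\pi_v-\pi_w)^+$ increases. So the new potential is optimal, and it vanishes on $[11,12]$. By (C1), every optimal flow on $[0,12]$ has no stock in $V$ during $[11,12]$, and is thus a clearing. Together with $\mathrm{OPT}_{12}\le\mathrm{OPT}$, this proves the remaining claims. ∎

### 4.4 The lower bounds

**Theorem 4.7** *Fix a rational $\rho\in(0,1]$. Consider networks with three sources, one sink, integer capacities, and holding costs in $[1,1+2\rho]$, with all numbers in binary.*

1. *Suppose we are given an arc $e$ and the promise that, at almost all times in $[0,4]$, either every optimal clearing saturates $e$ or every optimal clearing leaves $e$ idle. Deciding which holds is PSPACE-hard under many-one reductions.*
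2. *Computing OPT to within an additive error given in binary is PSPACE-hard, under reductions that make two nonadaptive queries.*

**Proof:** Deciding the truth of a quantified Boolean formula $\Phi$ is PSPACE-complete [20]. Build the network for the circuit of Lemma 4.5, with
$$\sigma=\tfrac12\,\rho\,57^{-k},\qquad 1/\gamma=\lceil24n/\sigma\rceil .$$
All numbers have polynomial length. Let $o$ and $o'$ be the nodes of $G$ and $G'$, and let the probe be $e=(o,o')$. By Lemma 4.6, with or without the probe, $\pi_o-\pi_{o'}$ is within $\sigma/12$ of $g_o-g_{o'}$ almost everywhere. On $[0,4]$, the latter is at least $\sigma$ if $\Phi$ is true, and at most $-\sigma$ if $\Phi$ is false. Part 1 follows from (C3).

For part 2, let $J(\pi)=\int_0^{12}(\pi_o-\pi_{o'})^+dt$. For an optimal potential of either network, $J>3\sigma$ if $\Phi$ is true, and $J\le\sigma$ if $\Phi$ is false. Let $\pi^1$ and $\pi^0$ be optimal with and without the probe, and let $\mathrm{OPT}^1$ and $\mathrm{OPT}^0$ be their values. Adding the probe subtracts $J$ from the dual objective, so
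$$J(\pi^1)\le\mathrm{OPT}^0-\mathrm{OPT}^1\le J(\pi^0).$$
Knowing both optimal costs to within $\sigma/2$ therefore decides $\Phi$. ∎

**Theorem 4.8** *Fix a rational $\rho\in(0,1]$. For every $k\ge1$ there is a network with $O(k)$ nodes and arcs, three sources, one sink, holding costs in $[1,1+2\rho]$, and numbers of $O(k^2)$ bits, in which no optimal clearing has fewer than $2^k$ phases.*

**Proof:** With $O(k)$ gates, compute two tables of depth $k$: the table of variable $k$ from the proof of Lemma 4.5, and the table whose entries are all 0. On the middle third of each window of depth $k$, their difference is $\pm36^{-k}$. The sign alternates from left to right. Build the network with $1/\gamma=\lceil4n\cdot36^k/\rho\rceil$, and join the nodes of the two tables by the probe. By Lemma 4.6 and (C3), every optimal clearing alternately leaves the probe idle and saturates it on $2^k$ successive intervals. No phase can overlap two of these intervals in sets of positive length. ∎

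## 5 Few distinct holding costs

Each doubling of the clock used new slopes, and hence new holding costs. We now show that this cannot be avoided. Let $\eta_1<\dots<\eta_r$ be the distinct holding costs in $V$, and put $\eta_0=0$. Any number of sinks is allowed.

### 5.1 The number of phases

Call a network *generic* if it has one arc from each $v\in V$ to each other node, its capacities are linearly independent over the rationals, and its total demand exceeds its total supply.

**Lemma 5.1** *In a generic network, for every $T$, some optimal flow on $[0,T]$ has at most $n^{4r+2}$ phases.*

**Proof:** Take an optimal flow $f$ with finitely many phases, and an optimal potential $\pi$. Some sink $z_0$ is not filled, so $\pi_{z_0}=0$. Let $u(X)$ be the capacity of the arcs leaving a node set $X$. Then
$$u(X)\ne u(X')\qquad\text{if }X\subsetneq X',\quad X'\setminus X\subseteq V,\quad z_0\notin X',\tag{5}$$
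because an arc from $X'\setminus X$ to $z_0$ is counted on one side only. By (C3), at almost every time, the net outflow of each set $X$ of the form $\{v:\pi_v>p\}$ or $\{v:\pi_v\ge p\}$ equals $u(X)$.

*The potentials are continuous on $(0,T)$.* They can only jump upward. Suppose that one jumps at time $t$. Choose a height $p>0$ inside the jump that differs from all one-sided limits of potentials at $t$. Let $X\subsetneq X'$ be the sets $\{v:\pi_v>p\}$ just before and just after $t$. By (C1), the nodes of $X'\setminus X$ are empty at time $t$. Their total net outflow is therefore nonnegative just before $t$, and nonpositive just after. It is at most $u(X')-u(X)$ before $t$, and at least this number after $t$. So $u(X')=u(X)$, contrary to (5).

*The potentials are piecewise linear.* Call a node a *leader* of a phase if it is a sink or has positive stock inside the phase. The potential of a leader $w$ has slope $-h_w$ throughout the interior of the phase. At almost every time, each nonempty set $Y=\{v:\pi_v=p\}$ contains a leader. For if $Y$ contains no sink, then $p>0$, and the net outflow of $Y$ is nonzero by (5). Some stock in $Y$ is then changing, and so is positive inside the phase.

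By continuity, every potential agrees with that of some leader at every time inside the phase. It follows that each $\pi_v$ consists of finitely many linear pieces on $(0,T)$. On each piece it coincides with some $\pi_w$ that has slope $-h_w$ there.

*The pieces lie on few lines.* Let $L_j$ be the number of lines with slope in $\{-\eta_0,\dots,-\eta_j\}$ that contain a piece of some potential. Then $1\le L_0\le n$. Each such line of slope $-\eta_j$ contains a piece of some $\pi_v$ with $h_v=\eta_j$. Fix such a node $v$, with $j\ge1$. Its slopes are at least $-\eta_j$. So each maximal piece of slope $-\eta_j$, except one starting at time 0, begins where $\pi_v$ departs downward from a line $\ell$ counted in $L_{j-1}$.

Between two such departures from the same line $\ell$, the function $\pi_v$ returns to $\ell$ from below. Just before the return, it coincides with some $\pi_w$ of slope $-h_w$, and this slope exceeds that of $\ell$. The function $\pi_w-\ell$ vanishes at the time of the return. It is also strictly increasing on all of $[0,T]$, because $\pi_w+h_wt$ is nondecreasing. So each node $w\ne v$ accounts for at most one return, and there are at most $n$ departures from $\ell$. Thus
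$$L_j\le L_{j-1}+(n-1)(1+nL_{j-1})\le n^2L_{j-1},$$
and $L_r\le n^{2r+1}$.

The crossings of these lines cut $[0,T]$ into at most $n^{4r+2}$ intervals. Inside each, all potentials are linear and their order is fixed. Average $f$ over each interval. An arc whose ends have different potentials already had a constant rate there. A node $v$ whose potential has slope other than $-h_v$ was empty throughout, and remains so. The stocks at times 0 and $T$ do not change. Hence all terms of (1) remain zero, and the averaged flow is optimal. ∎

**Theorem 5.2** *If a network with $r$ distinct holding costs can be cleared, then it has an optimal clearing with at most $n^{4r+2}$ phases.*

**Proof:** For $k=1,2,\dots$, make the network generic by increasing each capacity and demand by at most $1/k$. Here parallel arcs are merged, and absent arcs count as having capacity 0. Lemma 5.1 with $T=k$ gives a flow of cost at most OPT with $N=n^{4r+2}$ phases, some possibly of length zero. Pass to a subsequence along which all rates converge and all phase lengths converge in $[0,\infty]$.

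Consider the first phase whose length tends to infinity. Its cost is at least half its length times the value of $C$ at its start, so this value tends to 0. The earlier phases therefore converge to a clearing of the original network, of cost at most OPT. ∎

### 5.2 Finding an optimal clearing

It remains to find the times at which the phases end. Assume that some supply is positive, and put
$$N=n^{4r+2},\qquad T_0=\frac{\sum_vh_vb_v}{\eta_1\min_eu_e},\qquad\Lambda=\eta_r\sum_eu_e .$$
Every cost curve has slopes of absolute value at most $\Lambda$. A *grid* is a finite set $\Gamma\subset[0,T_0]$ that contains both endpoints. Let $\mathrm{OPT}(\Gamma)$ be the least cost of a clearing on $[0,T_0]$ with constant rates on each cell of $\Gamma$. This is the value of a linear program with $O(n^2|\Gamma|)$ variables and constraints. Its optimal solutions have convex cost curves, since averaging over the two cells at a concave corner would lower the cost.

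**Lemma 5.3** *An optimal clearing with at most $N$ phases has a cost curve of the form $C^*(t)=\sum_i\lambda_i(t_i-t)^+$, with at most $N$ terms, $\lambda_i>0$, $\sum_i\lambda_i\le\Lambda$, and $0<t_i\le T_0$. If $t_i$ lies in a cell of $\Gamma$ of length $\ell_i$, then*
$$\mathrm{OPT}(\Gamma)-\mathrm{OPT}\le\tfrac18\sum_i\lambda_i\ell_i^2 .$$
*If $\Gamma$ contains every $t_i$, then $\mathrm{OPT}(\Gamma)=\mathrm{OPT}$.*

**Proof:** The curve is convex by the same averaging argument. Let $t$ be the start of the phase in which the network becomes empty. After cycles are removed, the total flow of this phase puts at most $C^*(t)/\eta_1$ on any arc. It could thus be sent at constant rates in time $C^*(t)/(\eta_1\min_eu_e)$, and by optimality the phase is no longer than this. So its slope, and by convexity every earlier slope, is at most $-\eta_1\min_eu_e$. Hence the network is empty by time $T_0$, and $C^*$ has the stated form.

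Averaging the clearing over each cell replaces each function $(t_i-t)^+$ by its linear interpolant. This adds a triangle of area at most $\ell_i^2/8$, and adds nothing if $t_i\in\Gamma$. ∎

For a clearing with finitely many phases and a convex cost curve, define its *profile* $\theta$ on $[0,\Lambda]$ as follows: $\theta(s)$ is the length of time during which the slope of the cost curve is less than $-s$. If the curve is $\sum_i\lambda_i(t_i-t)^+$, then $\theta$ takes the value $t_i$ on an interval of length $\lambda_i$, and is zero elsewhere. The cost is therefore $\frac12\|\theta\|^2$, in the norm of $L^2[0,\Lambda]$.

**Lemma 5.4** *If $\theta$ is the profile of a clearing of cost $\mathrm{OPT}+\varepsilon$, and $\theta^*$ is the profile of an optimal clearing, then $\|\theta-\theta^*\|^2\le2\varepsilon$.*

**Proof:** Let $0<a<1$. Multiply the phase lengths of the first clearing by $a$, and those of the second by $1-a$. Merge the two lists of phases in order of increasing slope, keeping the order within each list. At every time, the resulting stocks are $a$ times a stock vector of the first clearing plus $1-a$ times a stock vector of the second. So the result is a clearing. Its profile is $\theta^*+a(\theta-\theta^*)$, which must have norm at least $\|\theta^*\|$. Letting $a\to0$ gives $\int\theta^*(\theta-\theta^*)\ge0$. Hence $\|\theta-\theta^*\|^2\le\|\theta\|^2-\|\theta^*\|^2=2\varepsilon$. ∎

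Thus a good solution on one grid indicates where the next grid should be fine. Figure 1 gives the algorithm. Its parameters $k$ and $\beta$ are chosen in the proof below.

```
Clear(k, β)

Γ = {0, T0}.
Repeat k times:
    Solve the linear program on Γ; let θ be the profile of the solution.
    Choose A ⊆ Γ with 1 ≤ |A| ≤ N+1 that minimizes ‖dist(θ, A)‖.
    Starting from the single cell [0, T0], bisect any cell I with
        |I| > T0 / 2^k and dist(I, A) < 3|I|, until none remains.
    Let Γ be the resulting grid.
For each point of Γ, find a nearest fraction with denominator ≤ 2^β.
Add those that lie in [0, T0] to Γ.
Return an optimal solution of the linear program on Γ.
```

*Figure 1: The clearing algorithm for few holding costs*

**Theorem 5.5** *If a network with $r$ distinct holding costs and any number of sinks can be cleared, then an optimal clearing can be found in time $n^{O(r)}$ times a polynomial in the input size.*

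**Proof:** Describe a clearing with $N$ phases and duration at most $T_0$ by the phase lengths and the amounts sent in each phase. These variables range over a rational polytope, and the cost is quadratic in them, as in [11]. A rational quadratic function attains its minimum over a nonempty rational polytope at a point of polynomial encoding length [21]. So we can fix an optimal clearing in Lemma 5.3, and a bound $\beta$ polynomial in $N$ and the input size, such that every $t_i$ has denominator at most $2^\beta$ and every $\lambda_i$ is at least $2^{-\beta}$. Let $\theta^*$ be its profile.

Consider a round that starts with error $\varepsilon=\mathrm{OPT}(\Gamma)-\mathrm{OPT}$. The values of $\theta$ lie in $\Gamma$. One candidate for $A$ consists of a nearest grid point to each of the at most $N+1$ values of $\theta^*$. The distance from $\theta(s)$ to this candidate is at most $2|\theta(s)-\theta^*(s)|$. So the chosen set satisfies $\|\mathrm{dist}(\theta^*,A)\|\le3\|\theta-\theta^*\|$. By Lemma 5.4,
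$$\sum_i\lambda_i\,\mathrm{dist}(t_i,A)^2\le18\varepsilon .$$
In the new grid, $\ell_i\le\max\big(\mathrm{dist}(t_i,A)/3,\ 2^{-k}T_0\big)$. By Lemma 5.3, the new error is at most $\varepsilon/4+4^{-k}\Lambda T_0^2/8$.

The initial error is at most $\Lambda T_0^2/8$, so after $k$ rounds the error is at most $4^{-k}\Lambda T_0^2/2$. Lemma 5.4 then gives $\lambda_i\,\mathrm{dist}(t_i,\Gamma)^2\le4^{-k}\Lambda T_0^2$ for every $i$. Choose the least $k\ge1$ with $4^k>2^{5\beta+2}\Lambda T_0^2$. Then each $t_i$ is at distance less than $2^{-2\beta-1}$ from a grid point. Distinct fractions with denominators at most $2^\beta$ differ by at least $2^{-2\beta}$. So the rounding step adds every $t_i$ to the grid, and the output is optimal by Lemma 5.3.

Each point of $A$ causes at most eight cells of each size to be bisected, so every grid has $O(Nk)$ points. Choosing $A$ is a weighted clustering problem on a line. Its objective is a sum of terms that each depend on two consecutive points of $A$, together with two end terms, so dynamic programming solves it in polynomial time. The linear programs and the nearest fractions can also be computed in polynomial time [5]. ∎

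When all holding costs are equal, the cost is proportional to the integral of the remaining supply. So if a universally quickest transshipment exists, the algorithm returns one. If none exists, it still minimizes total delay.

## 6 Discrete time

Fleischer [3] and Hoppe and Tardos [7] also consider integral flows in discrete time. In that model supplies, demands, and capacities are integers, and each arc carries an integral amount in each step. We take the cost of a clearing to be $\sum_{t=0}^\infty C(t)$. Comparing the two models shows that polynomial space is the right upper bound for both.

**Theorem 6.1** *With numbers in binary, each of the following problems is solvable in polynomial space and is PSPACE-hard under polynomial-time Turing reductions:*

1. *computing OPT to within an additive error $\varepsilon>0$ given in the input;*
2. *computing the exact minimum cost of an integral clearing in discrete time.*

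*Both are hard for three sources and one sink.*

**Proof:** A nondeterministic machine can guess an integral clearing one step at a time, storing only the current stocks and the cost so far. It rejects when the cost exceeds a given bound. By Savitch's theorem [18], deciding whether this bound can be met takes polynomial space. Sending one unit per step gives a clearing whose cost has polynomial length, so binary search solves problem 2 in polynomial space.

We reduce problem 1 to problem 2. Choose $\ell=T_0/2^j$, with $j$ polynomially bounded, such that $\Lambda\ell^2/8\le\varepsilon$. By Lemma 5.3, the cheapest clearing whose rates change only at multiples of $\ell$ costs between OPT and $\mathrm{OPT}+\varepsilon$. Let $Q$ be a common denominator of the supplies, the demands, and the numbers $\ell u_e$. Form the discrete instance with supplies $Qb_v$, demands $Qd_z$, and capacities $Q\ell u_e$, and let $W$ be its minimum cost.

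For any fixed number of steps, the discrete problem is a minimum cost flow problem in the time-expanded network. So requiring integral amounts does not change its value. By the trapezoid rule, the cheapest continuous clearing above costs exactly
$$\frac{\ell\,W}{Q}-\frac\ell2\sum_vh_vb_v .$$
Thus problem 1 is solvable in polynomial space. It is PSPACE-hard by Theorem 4.7, and the reduction carries this over to problem 2. ∎
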